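# The Price of Unknown Signs in Band-limited Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Band-limited maximum likelihood (BLML) models a probability density function (pdf) as the square of a band-limited function. Its likelihood has a local maximum for every feasible pattern of signs at the samples. This paper determines how much accuracy is lost because these signs are unknown. With $D$ frequencies, $n$ samples and a known but arbitrary occupancy measure, the exact estimator has squared Hellinger risk $O(D\log n/n)$. The best worst-case rate available in polynomial time is shown to be $\min\{\sqrt{D/n},\,D^2/n\}$, up to factors $D^{o(1)}$, under the conjectured hardness of learning a two-component Gaussian mixture with unknown covariance. The lower bound covers every estimator, whatever the form of its output, and holds at the lowest nonzero cut-off. Uniform occupancy removes the obstruction. For each fixed cut-off and in every dimension, an eigenvector computation recovers the signs and leads, unconditionally and in polynomial time, to mean integrated squared error $O(D/n)$. On the full band, every kernel estimator has worst-case error at least of order $\min\{1,D^2/n\}$.

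**Keywords:** density estimation | band limited | maximum likelihood | statistical–computational gap | phase retrieval

**Abbreviations:** BLML, band-limited maximum likelihood; KDE, kernel density estimator; KL, Kullback–Leibler; MISE, mean integrated squared error; pdf, probability density function; TV, total variation

## Significance Statement

Writing a density as a square guarantees positivity and can reduce the number of parameters from about $D^2$ to $D$. The same representation arises in optics and quantum mechanics. Fast fitting methods commonly assume that the square root never changes sign. This study shows when the saving survives without that assumption. Under a well-studied hardness conjecture, no efficient method retains the saving in general. When the domain is explored uniformly and the cut-off is bounded, an explicit algorithm retains it in full.

---

Estimating the square root of a pdf is an old way of enforcing positivity [1, 2]. Agarwal, Chen and Sarma [3] proposed taking the root to be band-limited and maximizing the likelihood without a penalty. Their likelihood equations have one solution in each of $2^n$ orthants, indexed by the signs of the root at the samples. They offered a binary quadratic programming heuristic for small $n$, and otherwise assumed a positive root. Their simulations suggested that the estimator combines parametric accuracy with fast computation and outperforms KDEs.

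Later work carried the positive-orthant solver to eight dimensions and measured a parametric rate there [4]. A further paper treated complex roots and gave a certificate of global optimality, based on a convex relaxation [5]. These results leave open whether an efficient method can match the accuracy of the exact estimator when the signs are unknown.

NP-hardness of the associated optimization problems [6] does not answer this question. An estimator need not find the signs, or even return a square. For instance, sums of squares [7] can be fitted by convex programming, and an online method for quantum tomography attains the slow rate $\sqrt{D\log D/n}$ with them [8]. A gap between slow and fast rates was proved for sparse regression when the output must be sparse [9]. Sample-size gaps for learners with unrestricted output have been derived from average-case assumptions in classification [10].

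This paper establishes a tight gap of the unrestricted kind for squared models. Any efficient estimator that improves polynomially on the convex relaxation is converted into an algorithm for a Gaussian mixture problem that is believed to be hard. A complementary algorithm then solves the sign problem under uniform occupancy.

## The Sign Problem

The model is stated on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A *band* is a finite symmetric set $\Omega\subset\mathbb Z^d$ of size $D$, and its *cut-off* is $\max_{\omega\in\Omega}\|\omega\|_1$. Let $\mathbb V(\Omega)$ be the $D$-dimensional space of real trigonometric polynomials with frequencies in $\Omega$. The full band of cut-off one is $\Omega_d=\{0,\pm e_1,\dots,\pm e_d\}$.

A known probability measure $\mu$, the *occupancy*, is given. The samples $X_1,\dots,X_n$ are independent, with pdf
$$f=g^2\ \text{ with respect to }\mu,\qquad g\in\mathbb V(\Omega),\quad \int g^2\,d\mu=1. \tag{1}$$
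Uniform $\mu$ gives the periodic version of the model in [3]. Other occupancies arise in the neuronal application of [3], where the distribution of positions at spike times is proportional to the firing rate times the time spent at each position.

The *risk* of an estimator is $E\,h^2(\hat f,f)$, where $h^2(f',f)=\int(\sqrt{f'}-\sqrt f)^2d\mu$. An estimator may be randomized and may return any pdf. The *BLML estimator* maximizes the likelihood over (1).

In statements about running time, $\mu$ is uniform either on $\mathbb T^d$ or on a list $x_1,\dots,x_M$ of visited points. In the second case, samples are reported by their positions in the list, and the coordinates of the points are specified by rational sines and cosines. Frequencies are written in unary.

The lower bound rests on the following problem. Let $u$ be uniform on the unit sphere of $\mathbb R^k$. Given $u$, one observes $N$ independent copies of
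$$y=s\,b\,u+\zeta,\qquad b=\sqrt{1-\sigma^2}+\sigma\xi, \tag{2}$$
where $s$ is a uniform sign, $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I-uu^T)$ are independent. This is a mixture of two Gaussians, with overall covariance $I$. An algorithm *recovers* $u$ if its output satisfies $\min_\pm\|\hat u\pm u\|\to0$ in probability as $k\to\infty$.

**Conjecture (mixture hardness).** For all $\delta>0$ and $A>0$, no randomized polynomial-time algorithm recovers $u$ when $N=\lfloor k^{2-\delta}\rfloor$ and $\sigma=k^{-A}$.

**Theorem 1.** *Let $2\le D\le n$ and $r(D,n)=\min\{\sqrt{D/n},\,D^2/n\}$. Parts (a) and (b) hold, with an absolute constant $C$, for every band, occupancy and pdf in (1).*

*(a) The BLML estimator has risk at most $CD\log n/n$. So does the maximizer of the likelihood in the orthant of the true signs.*

*(b) The polynomial-time estimator* `BLMLConvex`*, defined below, has risk at most*
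$$C\min\left\{\sqrt{\frac{D\log n}{n}},\ \frac{|\Omega+\Omega|\log n}{n}\right\}.$$
*In particular, its risk is $O(r(D,n)\log n)$.*

*(c) Assume the Conjecture. Fix a rational $\alpha>1$ and any $\gamma>0$, and take $\Omega=\Omega_d$ and $n=\lceil D^\alpha\rceil$. No polynomial-time estimator has risk $O(D^{-\gamma}r(D,n))$ as $d\to\infty$, uniformly over lists of visited points and pdfs in (1).*

*Proof:* See the supporting information (SI).

Part (c) is the main result. Parts (a) and (b) use established likelihood techniques [11, 12], and are included to identify the two sides of the gap.

### The Hardness Assumption

The quadratic sample threshold was conjectured by Davis, Díaz and Wang [13]. Up to logarithms, exhaustive search succeeds with $k$ samples and spectral methods succeed with $k^2$. Below $k^2$, the Conjecture is supported by low-degree lower bounds [13, 14] and sum-of-squares lower bounds [15, 16] for the associated testing and certification problems. Lattice reduction solves the problem when the noise is zero or exponentially small [17, 18]. For this reason, only inverse-polynomial noise is assumed to be hard.

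### From Density Estimation to Mixture Recovery

The reduction behind Theorem 1(c) is unconditional.

**Theorem 2.** *Let $m$, $n$ and $N\ge k$ be efficiently computable, polynomially bounded, positive integer functions of $k$. Put*
$$\varepsilon^2=\min\{1/k,\ mN/n\},\qquad \eta=k^{-\tau},$$
*where $\tau>0$ is a fixed rational number. Suppose that, for large $k$, an estimator using $n$ samples has risk at most $\eta^4\varepsilon^2$ for the band $\Omega_{mk}$, every list of length $mN$ and every pdf in (1). Then, for $\sigma=k^{-A}$ with $A$ a sufficiently large integer, $u$ can be recovered from $N$ copies of (2) by $k$ calls to the estimator and polynomial additional time.*

*Proof:* See SI.

The idea is to multiply each mixture vector by a random number $w$ within $\varepsilon$ of one. Its inner product with $u$ then has magnitude almost exactly $w$. The reduction knows $w$, so it can simulate samples from (1) without knowing $u$.

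Next, one vector is moved slightly along the $j$th axis, and the samples are left unchanged. The move is too small to be detected statistically, but its effect on the inner product exceeds the estimator's error. The estimator must therefore report the new magnitude, which reveals $u_j$.

### Computing the Estimators

**`BLMLConvex` Algorithm.** Let $\phi$ be a vector of functions forming an orthonormal basis of $\mathbb V(\Omega)$ in $L^2(\mu)$. Maximize the concave function
$$\sum_{i=1}^n\log\big(\phi(X_i)^T\rho\,\phi(X_i)\big)\quad\text{over }\rho\succeq0,\ \operatorname{tr}\rho=1,$$
to additive accuracy one. Return $\tilde f=\phi^T\rho\,\phi$. This is the relaxation used in [5, 8].

**`BLMLSpectral` Algorithm.** This algorithm is for uniform $\mu$ on $\mathbb T^d$. It uses the fact that the signed root of $f$ solves the *linear* equation $2f\nabla g=g\nabla f$.

1. Compute $\tilde f$ by `BLMLConvex` from the first $\lfloor n/2\rfloor$ samples.
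2. Find the unit vector $g_0\in\mathbb V(\Omega)$ that minimizes $\|2\tilde f\nabla g_0-g_0\nabla\tilde f\|_2$. This is an eigenvector problem.
3. Let $J$ be the least positive integer with $4^{-2^J}\le D/n$. For $t=0,\dots,J-1$, take a fresh batch of $n_t=\lfloor2^{t-J-1}n\rfloor$ samples and set
$$g_{t+1}=\tfrac12\big(g_t+H_t^{-1}S_t\big),\qquad S_t(x)=\frac1{n_t}\sum_{i\in\text{batch}}g_t(X_i)\sum_{\omega\in\Omega}\cos\big(\omega\cdot(x-X_i)\big). \tag{3}$$
Here $H_tp=\Pi(g_t^2p)$ for $p\in\mathbb V(\Omega)$, and $\Pi$ is the orthogonal projection onto $\mathbb V(\Omega)$.
4. Return $\hat g=g_J/\|g_J\|_2$. If a batch is empty or some $\|g_t\|_2$ leaves $[1/2,2]$, return $g_0$ instead.

Step 3 is Heron's square-root iteration. Linear differential equations have been used to factor exact polynomials [19], and noisy square roots of quartic forms are treated in [20]. The new point here is stability with a constant independent of the dimension.

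**Theorem 3.** *For each $K\ge1$ there are $C,c>0$ such that the following holds in every dimension. Let $\mu$ be uniform on $\mathbb T^d$ and let $\Omega$ have cut-off at most $K$. Then* `BLMLSpectral` *runs in polynomial time, and for every $g$ in (1),*
$$E\min_\pm\|\hat g\pm g\|_2^2\le CD/n .$$
*The risk and the MISE of $\hat g^2$ obey the same bound. Moreover, with probability at least $1-CD^2n^{-c}$, the orthant $(\operatorname{sign}\hat g(X_i))_{i\le n}$ contains a global maximizer of the likelihood.*

*Proof:* See SI.

## Results

The theorems are first used to compare efficient and exact estimation. `BLMLSpectral` is then compared with KDEs.

### Efficient versus Exact Estimation

The following table lists the rates, with logarithms omitted.

| Setting | Rate attained efficiently | Theorem |
|---|---|---|
| Signs known, any occupancy | $D/n$ | 1(a) |
| Box band, any occupancy | $2^dD/n$ | 1(b) |
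| Bounded cut-off, uniform occupancy | $D/n$ | 3 |
| Cut-off one, arbitrary occupancy | $\min\{\sqrt{D/n},D^2/n\}$, optimal under the Conjecture | 1(b, c) |

In the last row, let the target Hellinger distance $h$ be a negative power of $D$. The exact estimator reaches it with about $D/h^2$ samples. An efficient estimator needs $\min\{D/h^4,D^2/h^2\}$ samples, up to $D^{o(1)}$. For $n\ge D^3$, knowing that $f$ is a square gives an efficient method no polynomial advantage in the worst case over knowing that $f$ has about $D^2$ Fourier coefficients.

### BLML and KDE

**Theorem 4.** *Fix $K\ge1$, let $\Omega=\{\omega:\|\omega\|_1\le K\}$, and let $\mu$ be uniform on $\mathbb T^d$. For all large $d$, there is a pdf in (1) at which every estimator $n^{-1}\sum_i\kappa(x-X_i)$ has MISE at least $c_K\min\{1,D^2/n\}$. The nonrandom kernel $\kappa$ may be chosen with knowledge of $f$ and $n$.*

*Proof:* See SI.

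Thus, for $n\ge D^2$, `BLMLSpectral` improves on the best kernel by a factor of order $D$ at this pdf.

## Discussion

The positivity assumption in [3] does more than shorten a search. Under the Conjecture, dropping it changes the best worst-case rate that any efficient method can reach. Theorem 3 locates the cause: the same band is tractable under uniform occupancy and hard under a suitably chosen one.

### Phase Retrieval and Quantum Measurements

The proofs of Theorem 1(a, b) use only that the root lies in a $D$-dimensional linear space, with $D^2$ in place of $|\Omega+\Omega|$. The hard instances have probabilities proportional to $\langle Z_i,\theta\rangle^2$ for known vectors $Z_i$. The same gap therefore holds for estimating intensities from photon counts in phase retrieval with arbitrary measurement vectors. Equivalently, it holds for estimating the outcome distribution of an unknown real pure state under a known rank-one measurement.

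### Limitations

Theorem 1(c) is conditional, and its instances use a growing dimension and a nonuniform occupancy. The dependence of the constants in Theorem 3 on $K$ is not made explicit. Under uniform occupancy, the case in which both the cut-off and the dimension grow remains open.

---

# Supporting Information

## Preliminaries

Constants $C,c>0$ may change from line to line. The basis $\phi$ has length $D'\le D$, and $\int\|\phi\|^2d\mu=D'$. The following standard inequalities are used throughout:
$$h^2\le\min\{2,\mathrm{KL}\},\qquad \|f-f'\|_1\le2h(f,f'),\qquad \mathrm{TV}(f^{\otimes n},f'^{\otimes n})\le\sqrt n\,h(f,f').$$
For nonzero vectors $a,a'$,
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|}. \tag{SI1}$$

**Lemma 1.** *Let $\mathcal F$ be a class of pdfs. Suppose that there are functions $U_1,\dots,U_B$ such that each $f'\in\mathcal F$ satisfies $\sqrt{f'}\le U_j$ and $\|U_j-\sqrt{f'}\|_2\le1/n$ for some $j$. If $\hat f\in\mathcal F$ and $\sum_i\log(\hat f/f)(X_i)\ge-1$, then $E\,h^2(\hat f,f)\le(2\log B+3)/n$.*

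*Proof:* The argument follows [11]. Unused $U_j$ may be discarded, so all are nonnegative. Put $a_j=\int U_j\sqrt f\,d\mu$. If $a_j=0$, then $U_j(X_1)=0$ almost surely, and this index may also be discarded. Each variable
$$T_j=\prod_i\frac{U_j(X_i)}{a_j\sqrt{f(X_i)}}$$
has mean one. The index $j$ that covers $\hat f$ satisfies $a_j\le1-h^2(\hat f,f)/2+1/n$. Hence
$$-\tfrac12\le\log T_j+n\log a_j\le\log\sum_lT_l-\tfrac n2h^2(\hat f,f)+1.$$
Take expectations and apply Jensen's inequality. ∎

## Proof of Theorem 1(a, b)

**Part (a).** Write $\sqrt{f'}=|\langle\theta,\phi\rangle|$ with $\|\theta\|=1$. Let $\theta_j$ run through a $\delta$-net of the sphere, with $\delta=1/(2n\sqrt D)$. The functions $U_j=|\langle\theta_j,\phi\rangle|+\delta\|\phi\|$ satisfy Lemma 1 with $B\le(3/\delta)^D$. Both estimators in (a) have likelihood at least that of $f$, so the bound follows.

**Second bound in (b).** The pdfs $\phi^T\rho\,\phi$ lie in a subspace of $L^1(\mu)$ of dimension $Q\le|\Omega+\Omega|\le D^2$. By Auerbach's lemma, this subspace has a basis $\psi_1,\dots,\psi_Q$ with $\|\psi_l\|_1=1$ in which every pdf has coefficients in $[-1,1]$.

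Round the coefficients of $f'$ to multiples $c_l$ of $\delta=1/(2Qn^2)$, and define $U\ge0$ by $U^2=\sum c_l\psi_l+\delta\sum|\psi_l|$. Then $U^2\ge f'$ and
$$\|U-\sqrt{f'}\|_2^2\le\|U^2-f'\|_1\le2\delta Q=n^{-2}.$$
Lemma 1 applies with $\log B\le CQ\log n$.

**First bound in (b).** Gaussian rounding [21] is combined with the change of measure in [12]. For an integer $R\ge1$ and a nonzero $R\times D'$ matrix $\Xi$, define
$$f_\Xi=\frac{\|\Xi\phi\|^2}{\|\Xi\|_F^2},\qquad F(\Xi)=\frac n2h^2(f_\Xi,f)+\frac12\sum_i\log\frac{f_\Xi}f(X_i).$$
For fixed $\Xi$, $Ee^{F(\Xi)}=e^{nh^2/2}(1-h^2/2)^n\le1$. Let $\pi$ give $\Xi$ independent $\mathcal N(0,I/D')$ rows. Then $T=\int e^Fd\pi$ satisfies $ET\le1$.

Given the fitted matrix $\rho$, let $\pi'$ give $\Xi$ independent $\mathcal N(0,\rho')$ rows, where
$$\rho'=\Big(1-\frac1{2R}\Big)\rho+\frac I{2RD'}.$$
Since $\operatorname{tr}\rho'=1$, one has $\mathrm{KL}(\pi'\|\pi)=-\frac R2\log\det(D'\rho')\le\frac{RD}2\log(2R)$.

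Under $\pi'$, $\|\Xi\phi(x)\|^2$ is distributed as $\phi(x)^T\rho'\phi(x)\,\chi^2_R$. Also $E\log(\chi^2_R/R)\ge-2/R$, and Jensen's inequality gives $E_{\pi'}\log\|\Xi\|_F^2\le\log R$. Therefore, at every $x$,
$$E_{\pi'}\log f_\Xi(x)\ge\log\tilde f(x)-3/R. \tag{SI2}$$
Integrating (SI2) against $\tilde f$ gives $E_{\pi'}h^2(\tilde f,f_\Xi)\le3/R$. Substituting (SI2) into the variational inequality $E_{\pi'}F\le\mathrm{KL}(\pi'\|\pi)+\log T$ gives
$$E_{\pi'}h^2(f_\Xi,f)\le\frac3R+\frac{1+RD\log(2R)+2\log T}n.$$
By the triangle inequality,
$$h^2(\tilde f,f)\le\frac{12}R+\frac{2+2RD\log(2R)+4\log T}n. \tag{SI3}$$
If $D\log n\le n$, take $R=\lceil\sqrt{n/(D\log n)}\rceil$ and use $E\log T\le0$. Otherwise the bound is trivial. The running time is treated at the end of the SI. ∎

Taking $R$ constant in (SI3) and applying Markov's inequality to $T$ gives one more fact. For every $h_0>0$ there are $C_0,c>0$ such that
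$$\Pr\big(h(\tilde f,f)>h_0\big)\le e^{-cn}\qquad\text{whenever }n\ge C_0D. \tag{SI4}$$

## Proof of Theorem 2

Put $d=mk$, $M=mN$ and $\lambda=\eta\varepsilon\sqrt k$, so that $\lambda\le\eta$. Throughout, $k$ is large, and pdfs on the list are identified with probability vectors. The reduction is first described with exact real numbers.

### Construction

Split the $M$ list positions into $m$ blocks of size $N$, and the $d$ coordinates into $m$ blocks of size $k$. Choose a position $*$ uniformly. Assign the $N$ given mixture vectors to the block containing $*$. Fill each other block with $N$ fresh draws from (2), using a fresh uniform direction for that block.

Let $y_i$ be the vector at position $i$, with latent variables $s_i,b_i,\xi_i,\zeta_i$. Let $\theta\in\mathbb R^d$ be the concatenation of the $m$ directions. The blocks are independent and identically distributed, so all these variables are jointly independent of $*$.

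Draw $w_1,\dots,w_M$ independently and uniformly from $[1-\varepsilon,1+\varepsilon]\subset[1/2,3/2]$. Write $W=(w_1,\dots,w_M)$. Let $Z_i\in\mathbb R^d$ equal $w_iy_i$ in the coordinate block belonging to position $i$, and zero elsewhere. Draw $X=(X_1,\dots,X_n)$ independently from
$$q_i=w_i^2/\|W\|^2 .$$

A fixed rounding rule converts $Z_i$ into an admissible point $x_i\in\mathbb T^d$, equal to zero outside its block, such that
$$\|k\sin x_i-Z_i\|\le\sigma. \tag{SI5}$$
The sine acts coordinatewise. Such a point can be computed whenever the entries of $Z_i$ lie in $[-k,k]$, by rounding to a fine dyadic grid and choosing nearby rational points of the circle. Otherwise set $x_i=0$.

In *experiment $0$*, the estimator receives this list and the sample $X$. In *experiment $j$*, for $1\le j\le k$, the nonzero block of $Z_*$ is replaced by $w_*y_*+\lambda e_j$ before rounding, and $X$ is unchanged. Let $\hat p^{(j)}$ be the output in experiment $j$. The reduction runs experiments $1,\dots,k$ and computes
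$$v_j=\frac{\|W\|\sqrt{\hat p^{(j)}_*}-w_*}{\lambda}.$$
It returns the vector $\hat u$ obtained by clipping each $v_j$ to $[-k^{-1/2}\log k,\ k^{-1/2}\log k]$.

### Accuracy in Experiment 0

Outside an event of probability at most $e^{-k}$, all $\xi_i$ and all entries of the $Z_i$ are at most $k$ in absolute value. The function $g(x)=k\langle\theta,\sin x\rangle$ belongs to $\mathbb V(\Omega_d)$. Since $|\langle\theta,Z_i\rangle|=w_i|b_i|$, (SI5) gives, outside that event,
$$\big||g(x_i)|-w_i\big|\le\tfrac32\sigma(1+k)+\sigma\le3k\sigma .$$
The probability vector $p_i\propto g(x_i)^2$ belongs to model (1), and $h(p,q)\le12k\sigma$ by (SI1).

Condition on everything except $X$ and the estimator's randomness. Replacing samples from $p$ by samples from $q$ changes the expected loss by at most $2\sqrt n\,h(p,q)$. Consequently,
$$E\,h^2(\hat p^{(0)},q)\le2\eta^4\varepsilon^2+48\sqrt n\,k\sigma+2(12k\sigma)^2+2e^{-k}\le3\eta^4\varepsilon^2,$$
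provided that $A$ is sufficiently large. In experiment $0$, the position $*$ is independent of $(W,\hat p^{(0)})$. Hence
$$E\Big(\|W\|\sqrt{\hat p^{(0)}_*}-w_*\Big)^2=\frac1M\,E\big[\|W\|^2h^2(\hat p^{(0)},q)\big]\le7\eta^4\varepsilon^2. \tag{SI6}$$

### Closeness of the Experiments

Condition on $*$, on all directions, on $(s_*,\xi_*)$, and on $(y_i,w_i)$ for $i\ne *$. Suppose that the event
$$G=\Big\{\max_j|u_j|\le k^{-1/2}\log k,\ \ |\xi_*|\le k\Big\}$$
holds. It has probability $1-o(1)$, and on it $b_*=1+o(1)$.

In any experiment, let $z$ be the nonzero block of the vector at position $*$. Decompose it as
$$z=w's_*b_*u+z_\perp,\qquad z_\perp\perp u .$$
Given the conditioning, the input to the estimator is the same function of $(w',z_\perp,X)$ in every experiment. Write $q(w)$ for the vector $q$ with $w_*$ replaced by $w$, and put $\Delta_j=\lambda s_*u_j/b_*$.

- In experiment $0$, $w'=w_*$. Given $w'$, the variables $z_\perp\sim\mathcal N(0,w'^2I_{u^\perp})$ and $X\sim q(w')^{\otimes n}$ are independent.
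- In experiment $j$, $w'=w_*+\Delta_j$. Given $w'$, the variables $z_\perp\sim\mathcal N\big(\lambda(e_j-u_ju),\,(w'-\Delta_j)^2I_{u^\perp}\big)$ and $X\sim q(w'-\Delta_j)^{\otimes n}$ are independent.

The two values of $w'$ can be coupled to agree except with probability at most $|\Delta_j|/(2\varepsilon)$. When they agree, both $w'$ and $w'-\Delta_j$ lie in $[1/2,3/2]$. The KL divergence between the two Gaussian laws is then at most $C(\lambda^2+k\Delta_j^2)$. Also, (SI1) gives $h(q(w'),q(w'-\Delta_j))\le4|\Delta_j|/\sqrt M$.

By Pinsker's inequality, the two laws of $(w',z_\perp,X)$ therefore satisfy
$$\mathrm{TV}\le\frac{|\Delta_j|}{2\varepsilon}+C\big(\lambda+\sqrt k\,|\Delta_j|\big)+4\sqrt{\frac nM}\,|\Delta_j|\le C\eta\log k. \tag{SI7}$$
The last step uses $\max\{\sqrt k,\sqrt{n/M}\}\le1/\varepsilon$ and $|\Delta_j|\le2\eta\varepsilon\log k$.

### Recovery of the Direction

Let $W'$ be $W$ with $w_*$ replaced by $w'$. For the output $\hat p$ of any experiment, consider the event
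$$\mathcal E=\Big\{\big|\,\|W'\|\sqrt{\hat p_*}-w'\big|\le\eta^{3/2}\varepsilon\Big\}.$$
Given the conditioning, this event depends only on $(w',z_\perp,X)$ and the estimator's randomness. By (SI6) and Markov's inequality, it fails in experiment $0$ with probability at most $7\eta$. By (SI7), in experiment $j$,
$$\Pr(G\cap\mathcal E^c)\le C\eta\log k .$$

In experiment $j$, $\|W\|/\|W'\|=1+O(|\Delta_j|/\sqrt M)$ on $G$. Thus, on $G\cap\mathcal E$,
$$v_j=\frac{s_*u_j}{b_*}+O\Big(\frac{|u_j|}{\sqrt M}+\sqrt{\frac\eta k}\Big).$$
On $G$, clipping cannot increase the distance to $s_*u_j$, and it bounds that distance by $2k^{-1/2}\log k$. The sign $s_*$ is the same in all experiments. Summing over $j$ gives
$$E\big[\|\hat u-s_*u\|^2\mathbf 1_G\big]\le o(1)+C\eta\log^3k\to0 .$$
Hence $u$ is recovered.

Finally, the entries being rounded have densities bounded by $C/\sigma$. Computing with sufficiently many (polynomially many) bits therefore reproduces the rounded lists and the sample $X$ except with exponentially small probability. The reduction thus runs on a randomized Turing machine. ∎

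## Proof of Theorem 1(c)

Suppose that an estimator with the excluded risk exists. Choose a rational $\delta$ with $0<\delta<\min\{\gamma,1\}$, and also $\delta<3-\alpha$ if $\alpha<3$. Set $N=\lfloor k^{2-\delta}\rfloor$, $D=2mk+1$ and $n=\lceil D^\alpha\rceil$, with $m$ chosen as follows.

If $\alpha\ge3$, take $m=1$. Then $\varepsilon^2=N/n$ and $r(D,n)\le D^2/n$.

If $\alpha<3$, take $m=\lceil k^{(3-\alpha-\delta)/(\alpha-1)}\rceil$. Then $n/D\asymp k^{2-\delta}\asymp N$, so $\varepsilon^2\asymp1/k$ and $r(D,n)=O(k^{-1+\delta/2})$.

In both cases, $D^{-\gamma}r(D,n)=O(k^{\delta-\gamma}\varepsilon^2)$. Theorem 2 applies with any positive rational $\tau<(\gamma-\delta)/4$ and contradicts the Conjecture. ∎

## Proof of Theorem 3

Here $\mu$ is uniform on $\mathbb T^d$. Constants depend only on $K$ and on the exponents of the norms used. Let $\mathbb P_K$ be the real trigonometric polynomials of cut-off at most $K$.

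A *random line* is $L=(x+tv)_{t\in\mathbb T}$, with $x$ uniform on $\mathbb T^d$ and $v$ independent and uniform on $\{\pm1\}^d$. The mean of a function $F$ over $L$ is written $F_L$. Given $L$, let $Y,Y'$ be independent uniform points on it.

### Properties of $\mathbb P_K$

**(P1)** For scalar or vector-valued $p\in\mathbb P_K$ and $1\le q<\infty$, $\|p\|_q\asymp\|p\|_2$. Also $\|\nabla p\|_2\le K\|p\|_2$.

**(P2)** For complex $F\in L^2$, $E|F_L|^2\le|\int F|^2+\frac12\operatorname{Var}F$. Equivalently, $\operatorname{Var}F\le E|F(Y)-F(Y')|^2$.

**(P3)** If $g\in\mathbb P_K$ and $\|g\|_2=1$, then $\mu(|g|\le t)\le Ct^c$ for all $t>0$.

**(P4)** If $g\in\mathbb P_K$ is scalar and $p\in\mathbb P_K$ is scalar or vector-valued, then $\|gp\|_2\ge c\|g\|_2\|p\|_2$.

**(P5)** If $g,p\in\mathbb P_K$ are orthonormal, then $\|g\nabla p-p\nabla g\|_2\ge c$.

These properties are also used with $2K$ in place of $K$.

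### Proofs of the Properties

**(P1).** The heat semigroup on the circle satisfies $\|e^{t\Delta}F\|_q\le\|F\|_2$ when $q\ge2$ and $e^{2t}\ge q-1$ [22]. This inequality tensorizes, and gives $\|p\|_q\le(q-1)^{K^2/2}\|p\|_2$. Minkowski's inequality extends the bound to vector-valued $p$, and interpolation handles $q<2$. The gradient bound follows from Parseval's identity.

**(P2).** Parseval's identity gives $E|F_L|^2=\sum_\omega|\hat F(\omega)|^2\Pr(\omega\cdot v=0)$. For $\omega\ne0$ the probability is at most $1/2$, as is seen by flipping a coordinate with $\omega_j\ne0$. The second form follows from $E|F(Y)-F(Y')|^2=2\|F\|_2^2-2E|F_L|^2$.

**(P3).** By (P1) and the Paley–Zygmund inequality, $\mu(|g|>1/2)\ge c_0$ for some $c_0>0$. Fix $t\le1/2$ and put $\beta=\mu(|g|\le t)\le1-c_0$. Let $\beta_L$ be the fraction of $L$ on which $|g|\le t$. By (P2),
$$\Pr(\beta_L=1)\le E\beta_L^2\le\beta(1+\beta)/2\le(1-c_0/2)\beta .$$

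The restriction $P$ of $g$ to $L$ is a trigonometric polynomial of degree at most $K$. For an arc $I$ and a measurable $S\subset I$ of positive measure, the Turán–Nazarov inequality [23] states that
$$\sup_I|P|\le(C|I|/|S|)^{2K}\sup_S|P|.$$
If $\beta_L<1$, every component arc $I$ of $\{|P|\le t\}$ has $\sup_I|P|=t$. For a large constant $B$, the set $\{|P|\le t/B\}$ therefore fills at most a fraction $c_0/4$ of each such arc. Averaging over lines gives
$$\mu(|g|\le t/B)\le\Pr(\beta_L=1)+\tfrac{c_0}4\beta\le(1-c_0/4)\,\mu(|g|\le t).$$
Iteration proves (P3).

**(P4).** Normalize both functions. By (P1) and (P3), a small constant $t$ satisfies
$$\int_{|g|\le t}|p|^2\le\|p\|_4^2\,\mu(|g|\le t)^{1/2}\le\tfrac12 .$$
Hence $\|gp\|_2^2\ge t^2/2$.

**(P5).** Univariate trigonometric polynomials $P,Q$ of degree at most $K$ satisfy
$$\int(PQ'-QP')^2\ge c\iint\big(P(s)Q(t)-P(t)Q(s)\big)^2ds\,dt. \tag{SI8}$$
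To see this, note that both sides vanish for dependent pairs, and both scale by the squared determinant under a change of basis. It thus suffices to consider orthonormal pairs. On this compact set the double integral is constant. The left side is continuous and positive there, because analytic functions with zero Wronskian are dependent.

Put $\delta=\|g\nabla p-p\nabla g\|_2$. Apply (SI8) on each line and use $Evv^T=I$ to obtain
$$E\big(g(Y)p(Y')-g(Y')p(Y)\big)^2\le C\delta^2 .$$
Define $\varrho=(g^2+p^2)^{1/2}$ and $U=(g+ip)^2/\varrho^2$, so that $|U|=1$ almost everywhere. Then
$$|U(Y)-U(Y')|=\frac{2\,|g(Y)p(Y')-g(Y')p(Y)|}{\varrho(Y)\varrho(Y')}.$$
Splitting according to whether $|g|>t$ at both points, (P2) and (P3) give
$$\operatorname{Var}U\le C\delta^2t^{-4}+Ct^c\qquad\text{for every }t>0. \tag{SI9}$$

On the other hand, orthonormality gives $\int U\varrho^2=0$ and $\int\varrho^2=2$. Therefore, by (P1),
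$$2\Big|\int U\Big|=\Big|\int\Big(U-\int U\Big)\varrho^2\Big|\le C\sqrt{\operatorname{Var}U}.$$
Since $|\int U|^2+\operatorname{Var}U=1$, the variance of $U$ is bounded below by a positive constant. Taking $t$ to be a small constant in (SI9) proves (P5). ∎

### The Eigenvector Step

Write $\mathcal D_Fp=2F\nabla p-p\nabla F$. For $F\in\mathbb P_{2K}$ and $p\in\mathbb P_K$, (P1) gives $\|\mathcal D_Fp\|_2\le C\|F\|_2\|p\|_2$. Since $\mathcal D_fp=2g(g\nabla p-p\nabla g)$, properties (P4) and (P5) give
$$\mathcal D_fg=0,\qquad \|\mathcal D_fp\|_2\ge c\operatorname{dist}(p,\mathbb Rg).$$
By the minimality of $g_0$,
$$\|\mathcal D_fg_0\|_2\le\|\mathcal D_{\tilde f}\,g\|_2+C\|\tilde f-f\|_2\le C\|\tilde f-f\|_2 .$$
Also $\|\tilde f-f\|_2\le C\|\tilde f-f\|_1\le Ch(\tilde f,f)$ by (P1). As $g_0$ and $g$ are unit vectors,
$$\min_\pm\|g_0\pm g\|_2\le C\,h(\tilde f,f). \tag{SI10}$$
From now on, the sign of $g$ is chosen so that $\|g_0-g\|_2$ attains this minimum.

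### The Iteration

It may be assumed that $n/D$ exceeds a large constant, since otherwise the risk bounds are trivial. Then $2^J\le\log_2(n/D)$ and $n_t\ge2^{t-J-2}n$.

Condition on the earlier batches, and suppose that $\|g_t-g\|_2\le1/2$. Since $\langle H_tp,p\rangle=\|g_tp\|_2^2$, (P4) gives $\|H_t^{-1}\|\le C$. Moreover $ES_t=\Pi(g_tg^2)$. Substituting $g^2=2g_tg-g_t^2+(g-g_t)^2$ into (3) yields
$$g_{t+1}-g=\tfrac12H_t^{-1}\Big[\Pi\big(g_t(g-g_t)^2\big)+S_t-ES_t\Big].$$
By (P1), the first term in brackets has norm at most $C\|g-g_t\|_2^2$. The function $S_t$ is an average of independent terms of squared norm $Dg_t(X_i)^2$. Expanding the fourth power of the centered average gives
$$E\|S_t-ES_t\|_2^4\le\frac{CD^2}{n_t^2}\int g_t^4g^2\le C(D/n_t)^2 .$$

Thus, for a suitable constant $C_1\ge1$, the errors $a_t=C_1\|g_t-g\|_2$ satisfy
$$a_{t+1}\le a_t^2+\chi_t,\qquad \chi_t\ge0,\quad E\chi_t^4\le C(D/n_t)^2 .$$
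Here $\chi_t$ is set to zero from the first time that $\|g_t-g\|_2>1/2$, and the recursion is asserted only before that time.

Consider the event that $a_0\le1/8$ and every $\chi_t\le1/16$. By (SI4), (SI10) and Markov's inequality, it fails with probability at most
$$e^{-cn}+C4^J(D/n)^2\le CD/n .$$
Define $r_0=0$ and $r_{t+1}=r_t/2+\chi_t$. On this event, induction gives
$$a_t\le\tfrac18,\qquad r_t\le\tfrac18,\qquad a_t\le\tfrac12\,4^{-2^t}+r_t .$$
Indeed, the last inequality implies $a_t^2\le\frac12 4^{-2^{t+1}}+2r_t^2$, and $2r_t^2\le r_t/2$. By Minkowski's inequality,
$$(Er_J^2)^{1/2}\le C\sum_{t<J}2^{t-J}\sqrt{2^{J-t}D/n}\le C\sqrt{D/n}.$$

Normalizing $g_J$ at most doubles its error, by (SI1). Off the event, the squared error is at most four. Hence $E\|\hat g-g\|_2^2\le CD/n$. The other risk bounds follow from $h(\hat g^2,g^2)\le\|\hat g-g\|_2$ and
$$\|\hat g^2-g^2\|_2\le\|\hat g-g\|_4\|\hat g+g\|_4\le C\|\hat g-g\|_2 .$$

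### The Orthant of the Global Maximum

Let $\bar g$ be a global maximizer of the likelihood. One of the norms $\|\bar g\pm g\|_2$ is at least $\sqrt2$. By (P4) and (P1),
$$\min_\pm\|\bar g\pm g\|_2\le C\|\bar g^2-g^2\|_2\le C\,h(\bar g^2,f).$$
Every $p\in\mathbb V(\Omega)$ satisfies $\|p\|_\infty\le\sqrt D\|p\|_2$. By Theorem 1(a) and Markov's inequality, $\hat g$ and one of $\pm\bar g$ are therefore both uniformly within $t$ of $g$, except with probability $CD^2\log n/(nt^2)$.

Let $c_1$ be the exponent in (P3). Since the samples have pdf $g^2$,
$$\Pr\Big(\min_i|g(X_i)|\le t\Big)\le nt^2\,\mu(|g|\le t)\le Cnt^{2+c_1}.$$
With $t=n^{-1/(2+c_1/2)}$, the two probabilities sum to at most $CD^2n^{-c}$. Outside these events, $\hat g$ and one of $\pm\bar g$ have the same signs at all samples. ∎

## Proof of Theorem 4

Here $D\asymp d^K$. Take
$$g(x)=\binom dK^{-1/2}\sum_{|S|=K}\ \prod_{j\in S}\sqrt2\cos x^{(j)},$$
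and let $F$ denote the Fourier coefficients of $f=g^2$. There are $2^{2K}\binom d{2K}\asymp D^2$ frequencies in $\{0,\pm1\}^d$ with exactly $2K$ nonzero entries. At each of them,
$$F(\omega)=2^{-K}\binom{2K}K\Big/\binom dK\asymp1/D .$$
As in [24], the contribution of a frequency to the MISE is
$$|1-\hat\kappa|^2|F|^2+|\hat\kappa|^2\,\frac{1-|F|^2}n\ \ge\ \frac12\min\Big\{|F|^2,\ \frac{1-|F|^2}n\Big\}.$$
Summing over these frequencies proves the theorem. ∎

## Implementation and Computational Complexity

For a list occupancy, the values of the trigonometric monomials are rational numbers of polynomial bit length. Exact Gram–Schmidt orthogonalization then gives $\phi$ to any required precision. For uniform occupancy, $\phi$ is the real Fourier basis.

In `BLMLConvex`, normalizing each $\phi(X_i)$ changes the objective by a constant. Imposing $\rho\succeq I/(4nD')$ lowers the optimum by at most $1/2$. On the resulting convex set the objective has a polynomially bounded gradient, so projected gradient ascent reaches the required accuracy in polynomial time.

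In `BLMLSpectral`, all matrices are obtained by convolving lists of polynomially many Fourier coefficients. The eigenvector step needs only an approximate minimizer of a Rayleigh quotient. By (P1) and (P4), the $J$ linear systems in (3) have condition numbers bounded in terms of $K$. The total time is therefore polynomial in $d$, $D$ and $n$.
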